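# Reasoning about multi-agent knowledge on a context-free grammar is decidable iff every nonterminal generates a regular language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public Observation Logic (POL) describes what agents learn by comparing observations with their expectations. Both are specified by regular expressions, and Ghosh, Ghosh and Schwarzentruber have proposed moving to context-free grammars. We settle the decidability of this extension for every individual grammar $G$. Let POL($G$) allow the nonterminals of $G$ inside observation modalities. With at least two agents, satisfiability in POL($G$) is decidable if and only if every nonterminal generates a regular language. Otherwise the valid formulas are not even recursively enumerable. In contrast, non-regular expectations alone do not change which POL formulas are satisfiable. When visibly pushdown languages over a common alphabet partition are added without their grammars, some non-regular cases are decidable. We identify them effectively, for at least two agents and unrestricted expectations.

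**Keywords:** Public observation logic · Context-free grammars · Non-regular dynamic logic · Satisfiability problem · Decidability

## 1 Introduction

An agent that watches its surroundings learns by discarding the hypotheses that fail to predict what it sees. To plan with such agents, one must reason about observation sequences of unbounded length. Iteration is costly in logics of knowledge: it makes public announcement logic undecidable [21].

Public Observation Logic (POL) [9] offers a controlled form of iteration. Each state of an epistemic model has a language of expected observations, and it is discarded once the actual observations depart from that language. Formulas describe knowledge after observations that match a regular expression. Some natural patterns, however, are not regular.

**Example 1.** A robot guards an initially empty depot and sees crates go in ($a$) and come out ($b$). The grammar $B\to aBbB\mid\varepsilon$ generates the balanced sequences. If the depot has one door, the robot expects a balanced sequence. If there is a back door, anything may happen. After a balanced sequence and one more outgoing crate, the robot knows about the back door. We would like to express this as $[B;b]K_1\mathit{back}$.

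Model checking for POL and satisfiability for its star-free fragment were studied in [5, 6]. Ghosh, Ghosh and Schwarzentruber [12] study satisfiability for the full logic, and name context-free expectations as a next step. POL uses the same expressions in models and in formulas, so a grammar can enter in two places. We show that in the models alone it has no effect on satisfiability (Corollary 8). The question is which grammars can be admitted in formulas.

Propositional dynamic logic (PDL) suggests a complicated answer. Some context-free programs make PDL undecidable [15], while $a^nb^n$ [19] and all visibly pushdown programs [20] do not. For POL the answer is simple. Write POL($G$) for the logic whose observation expressions may use the nonterminals of $G$, just as those of POL may use any subexpression of a regular expression.

**Theorem 2.** *Let $G$ be a context-free grammar. Assume that there are at least two agents, and that expectations range over a class of languages containing the regular ones. The following are equivalent.*

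1. *Every nonterminal of $G$ generates a regular language.*
2. *Satisfiability in POL($G$) is decidable.*
3. *The valid formulas of POL($G$) are recursively enumerable.*

*If these conditions fail, satisfiability is also undecidable over finite models with finite expectations.*

So a grammar either adds only abbreviations to POL, or rules out every complete effective proof system.

The difficulty is that $G$ is fixed and arbitrary. A self-embedding derivation yields words $u^nxv^n$, but other derivations may yield all the words $u^mxv^n$ and so hide the equality of the exponents. We therefore work with *parse tables*, which record the factors of a word that each nonterminal generates.

Section 3 proves the decidable direction by a reduction to monadic second-order logic (MSO). Section 4 shows that two agents can simulate a fragment of MSO, so that it suffices to define grids in this fragment. Section 5 proves a structure theorem: unless all nonterminals are regular, either one of them can count the repetitions of some word, or the parse tables have unbounded width. Section 6 obtains grids in both cases. Section 7 treats languages that come without a grammar.

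## 2 Public Observation Logic over a grammar

Fix a finite nonempty alphabet $\Sigma$, a finite set of agents, and a countably infinite set $\mathcal P$ of propositions. The residual of a language $L$ by a word $u$ is $L\backslash u=\{v\mid uv\in L\}$. A *tree* is a nonempty prefix-closed subset of $\Sigma^*$, and $\preceq$ is the prefix order. Throughout, $\mathcal F$ is a finite family of languages over $\Sigma$.

**Definition 3 (Syntax).** The observation expressions and formulas of POL($\mathcal F$) are

$$\pi:=\emptyset\mid a\mid L\mid\pi+\pi\mid\pi;\pi\mid\pi^*,\qquad \varphi:=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\hat K_i\varphi\mid\langle\pi\rangle\varphi,$$

where $a\in\Sigma$, $L\in\mathcal F$, $p\in\mathcal P$ and $i$ is an agent.

The language of $\pi$ is $\mathcal L(\pi)$. The duals of $\hat K_i$ and $\langle\pi\rangle$ are $K_i$ and $[\pi]$. Inside an expression, $\Sigma$ stands for the sum of all letters. POL is the case $\mathcal F=\emptyset$. POL($G$) is the case where $\mathcal F$ is the family $\mathcal F_G$ of languages generated by the nonterminals of $G$.

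**Definition 4 (Model).** A model $\mathcal M=(S,(R_i),V,\mathit{Exp})$ consists of a nonempty set $S$ of states, an equivalence relation $R_i$ for each agent, a valuation $V:S\to2^{\mathcal P}$, and a nonempty language $\mathit{Exp}(s)$ for each state. We write $T_s$ for the tree of prefixes of words in $\mathit{Exp}(s)$.

The update $\mathcal M|_u$ keeps the states $s$ with $u\in T_s$ and residuates their expectations by $u$. We write $s,u\models\varphi$ for $\mathcal M|_u,s\models\varphi$.

**Definition 5 (Truth).** For $u\in T_s$, the Boolean clauses are the usual ones, and:

- $s,u\models p$ iff $p\in V(s)$;
- $s,u\models\hat K_i\psi$ iff there is $t$ with $sR_it$, $u\in T_t$ and $t,u\models\psi$;
- $s,u\models\langle\pi\rangle\psi$ iff there is $w\in\mathcal L(\pi)$ with $uw\in T_s$ and $s,uw\models\psi$.

**Satisfiability problem.** Given $\varphi$, is there a model with a state $s$ such that $s,\varepsilon\models\varphi$? The family $\mathcal F$ is fixed. Expectations are unrestricted unless we say otherwise.

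We do not use the upper bound stated in [12]. Its proof rests on a finite model property [12, Section 3], which fails.

**Observation 6.** *The POL formula $\langle a\rangle\top\wedge[a^*](\langle a\rangle\top\wedge\hat K_1[a]\bot)$ is satisfiable with regular expectations, but has no finite model.*

*Proof.* Take indistinguishable states with expectations $a^*,\varepsilon,a,a^2,\dots$. The formula holds at the first one. Conversely, for each $n$, any model needs a state that survives $a^n$ but not $a^{n+1}$. ∎

## 3 POL satisfiability by MSO

For words $x,y$, let $E_\pi(x,y)$ mean that $y=xw$ for some $w\in\mathcal L(\pi)$. Put

$$\mathfrak T_{\mathcal F}=\big(\Sigma^*,(E_a)_{a\in\Sigma},(E_L)_{L\in\mathcal F}\big).$$

Every $E_\pi$ is MSO-definable in this structure, since MSO expresses union, composition and transitive closure. The next theorem adapts the quasimodel method for products of modal logics [10, 17].

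**Theorem 7.** *Satisfiability in POL($\mathcal F$) reduces to the MSO theory of $\mathfrak T_{\mathcal F}$.*

*Proof.* Let $\varphi$ have knowledge depth $d$. A *trace* consists of a tree $T$, a set $X_\psi\subseteq T$ for each subformula $\psi$, and a set $Y_{i,\psi}\subseteq\Sigma^*$ for each subformula $\hat K_i\psi$, such that:

- $X_\top=T$, $X_p\in\{\emptyset,T\}$, $X_{\neg\psi}=T\setminus X_\psi$ and $X_{\psi\vee\chi}=X_\psi\cup X_\chi$;
- $X_{\langle\pi\rangle\psi}=\{x\mid E_\pi(x,y)\text{ for some }y\in X_\psi\}$;
- $X_\psi\subseteq Y_{i,\psi}$ and $X_{\hat K_i\psi}=T\cap Y_{i,\psi}$.

A *demand* of the trace is a triple $(i,\psi,u)$ with $u\in Y_{i,\psi}$. Another trace *meets* the demand if its set $X_\psi$ contains $u$ and it has the same sets $Y_{i,\chi}$ for all $\chi$. Every trace is $0$-*good*. A trace is $(k+1)$-good if each of its demands is met by a $k$-good trace. For each $k$, this is an MSO property. We show that $\varphi$ is satisfiable iff some $d$-good trace has $\varepsilon\in X_\varphi$.

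Given a model, assign a trace to each state $s$. Its tree is $T_s$, its set $X_\psi$ is $\{u\in T_s\mid s,u\models\psi\}$, and $Y_{i,\psi}$ is the union of the sets $X_\psi$ over the $R_i$-class of $s$. By induction on $k$, all these traces are $k$-good.

Conversely, start from a root state carrying the given trace, and create further states level by level. A state at depth $j<d$ carries a $(d-j)$-good trace. For every agent $i$ such that the state is not itself an $i$-child, and every demand $(i,\psi,u)$, give it an *$i$-child* whose trace is $(d-j-1)$-good and meets the demand. An $R_i$-class consists of a state that is not an $i$-child, called its head, and all its $i$-children. The expectation of a state is the tree $T$ of its trace, and $p$ holds there iff $X_p=T$.

We claim that $X_\psi$ is the truth set of $\psi$ at every state of depth $j$, provided that $\psi$ has knowledge depth at most $d-j$. In the induction on formulas, only the case $\hat K_i\psi$ needs an argument. Here $j<d$. The head of the class has depth at most $j$, so its demands for agent $i$ have been met. All members of the class share $Y_{i,\psi}$, which is therefore the union of their sets $X_\psi$. They have depth at most $j+1$, so the induction hypothesis applies to them and gives the claim. Hence the root satisfies $\varphi$. ∎

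**Corollary 8.** *If all members of $\mathcal F$ are regular, then satisfiability in POL($\mathcal F$) is decidable, and every satisfiable formula has a model with regular expectations. In particular, the same POL formulas are satisfiable with regular, context-free and unrestricted expectations.*

*Proof.* Each $E_L$ is now MSO-definable in $\mathfrak T_\emptyset$. By Rabin's theorems [24], the MSO theory of $\mathfrak T_\emptyset$ is decidable, and every MSO formula satisfied by some sets is satisfied by regular sets. The latter also holds with regular parameters, since these are definable. So every trace in the construction above can be chosen regular. ∎

## 4 From knowledge to grids

All our negative results take the following form.

**Definition 9.** The family $\mathcal F$ *encodes halting* if from a Turing machine one can compute a two-agent formula of POL($\mathcal F$) that has a finite model with finite expectations when the machine halts, and no model otherwise.

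### 4.1 Translation of positive MSO into POL

Consider MSO formulas over a tree $T$, with atoms $x\in X$ and $E_\pi(x,y)$. Equality and the prefix order are the atoms $E_{\emptyset^*}$ and $E_{\Sigma^*}$. A formula is *positive* if negation occurs only on atoms and every set quantifier is existential. First-order quantifiers of both kinds may occur anywhere. On finite structures, this is the closed monadic NP of [1].

**Lemma 10.** *From a positive sentence $\Phi$ one can compute a two-agent formula $\varphi$ of POL($\mathcal F$) such that:*

1. *if $\varphi$ is satisfiable, then some tree satisfies $\Phi$;*
2. *if a finite tree satisfies $\Phi$, then $\varphi$ has a finite model with finite expectations.*

*Proof.* Write $\Phi$ in prenex form as $Q_1v_1\cdots Q_nv_n\,\theta$. Set quantifiers remain existential. As in the lower bound of [12], we alternate the agents: let $i_k$ be $1$ for odd $k$ and $2$ for even $k$. The proposition $p_k$ marks the states that assign values to $v_1,\dots,v_k$.

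**Encoding values.** For $1\le j\le k\le n$, put

$$f^k_j:=\hat K_{i_{k+1}}(q_j\wedge[\Sigma]\bot),\qquad v^k_j(s):=\{u\in T_s\mid s,u\models f^k_j\}.$$

The following formula says that $f$ holds at exactly one word:

$$\mathrm{one}(f):=\langle\Sigma^*\rangle f\wedge[\Sigma^*](f\to[\Sigma;\Sigma^*]\neg f)\wedge[\Sigma^*]\bigwedge_{a\ne b}\neg\big(\langle a;\Sigma^*\rangle f\wedge\langle b;\Sigma^*\rangle f\big).$$

**Copying values.** Let $(\alpha,\beta)$ range over the pairs $(\langle a\rangle\top,\langle a\rangle\top)$ for $a\in\Sigma$ and $(f^{k-1}_j,f^k_j)$ for $j<k$. Put

$$\mathrm{copy}_k:=[\Sigma^*]\bigwedge_{(\alpha,\beta)}\Big(\big(\alpha\to K_{i_k}(p_k\to\beta)\big)\wedge\big(\neg\alpha\to K_{i_k}(p_k\to\neg\beta)\big)\Big).$$

Suppose that $s,\varepsilon\models\mathrm{copy}_k$, that $sR_{i_k}t$, and that $p_k\in V(t)$. By induction on the length of words, the first pairs give $T_t=T_s$. The remaining pairs then give $v^k_j(t)=v^{k-1}_j(s)$ for $j<k$.

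**Quantifiers.** Obtain $\varphi_n$ from $\theta$ by the replacements

$$v_j\in v_l\ \mapsto\ \langle\Sigma^*\rangle(f^n_j\wedge f^n_l),\qquad E_\pi(v_j,v_l)\ \mapsto\ \langle\Sigma^*\rangle(f^n_j\wedge\langle\pi\rangle f^n_l).$$

Let $\psi_k$ be $\varphi_k\wedge\mathrm{one}(f^k_k)$ if $v_k$ is first-order, and $\varphi_k$ otherwise. Define

$$\varphi_{k-1}:=\begin{cases}\mathrm{copy}_k\wedge\hat K_{i_k}(p_k\wedge\psi_k)&\text{if }Q_k=\exists,\\ \mathrm{copy}_k\wedge[\Sigma^*]\hat K_{i_k}(p_k\wedge f^k_k)\wedge K_{i_k}(p_k\to\psi_k)&\text{if }Q_k=\forall.\end{cases}$$

Finally, let $\varphi:=\varphi_0$.

**Soundness.** Suppose that $s,\varepsilon\models\varphi_k$ and that $v^k_j(s)$ is a singleton for every first-order $v_j$ with $j\le k$. We claim that $T_s$, with the values $v^k_j(s)$, satisfies $Q_{k+1}v_{k+1}\cdots Q_nv_n\,\theta$.

The proof is by downward induction. For $k=n$, each atom has the same truth value as its translation. In the step from $k$ to $k-1$, the formula $\mathrm{copy}_k$ preserves the tree and the earlier values. This settles the existential case. In the universal case, $v_k$ is first-order. For each $u\in T_s$, the middle conjunct supplies an accessible $p_k$-state $t$ with $u\in v^k_k(t)$. The last conjunct gives $v^k_k(t)=\{u\}$ and $t,\varepsilon\models\varphi_k$, as required. The case $k=0$ is (1).

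**Completeness.** Let the finite tree $T$ satisfy $\Phi$. We use two kinds of states.

- A *main state* is a sequence $\bar d=(d_1,\dots,d_k)$ of subsets of $T$, with $0\le k\le n$, where $d_j$ is a singleton if $v_j$ is first-order. Its expectation is $T$, and only $p_k$ holds there.
- An *auxiliary state* of $\bar d$ is a triple $(\bar d,j,u)$ with $j\le k$ and $u\in d_j$. Its expectation is $\{u\}$, and only $q_j$ holds there.

A main state of length $k$, its extensions by one entry and its auxiliary states form a class of agent $i_{k+1}$. Such classes of the same agent are disjoint. All remaining classes are singletons.

The state $(\bar d,j,u)$ survives and satisfies $[\Sigma]\bot$ exactly at the word $u$. Hence $v^k_j(\bar d)=d_j$, and $\mathrm{copy}_k$ holds at all main states of length $k-1$. By downward induction, $\varphi_k$ holds at $\bar d$ whenever these values satisfy $Q_{k+1}v_{k+1}\cdots Q_nv_n\,\theta$ in $T$. This gives (2). ∎

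### 4.2 Defining grids

Call a formula *two-sided* if both it and its negation are equivalent, over all trees, to positive formulas. Atoms are two-sided, and two-sided formulas are closed under Boolean connectives and first-order quantifiers.

For a word $z$, let $P_z$ be the finite chain of its prefixes. For a fixed $c$, we can quantify over $P_z\times\{0,\dots,c\}$. A subset of this product is a tuple of $c+1$ sets, and a quantifier over its elements is a finite conjunction or disjunction of ordinary quantifiers.

The *$m\times n$ grid* is the set $\{0,\dots,m-1\}\times\{0,\dots,n-1\}$ with its horizontal and vertical successor relations.

**Definition 11.** A *grid scheme* consists of a number $c$ and two-sided formulas defining binary relations $\mathsf H,\mathsf V$ on $P_z\times\{0,\dots,c\}$. The formulas have $z$ and finitely many sets as parameters. For all $m,n\ge1$, there must be a finite tree, parameter values, and a subset $D$ on which $\mathsf H,\mathsf V$ form a copy of the $m\times n$ grid.

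**Proposition 12.** *If $\mathcal F$ admits a grid scheme, then $\mathcal F$ encodes halting.*

*Proof.* By the standard encoding of configurations as rows, the halting problem reduces to the following question (see [13]): can a given finite set of Wang tiles tile some rectangle whose outer edges are all white?

Given the tiles, let $\Phi$ assert that there are parameter values, a set $D$, and an assignment of one tile to each element of $D$, such that the following hold within $D$.

1. $\mathsf H$ and $\mathsf V$ are partial injective functions, and some element has no predecessor under either.
2. If $\mathsf H(x,y)$, then $x$ and $y$ agree on having a $\mathsf V$-successor and on having a $\mathsf V$-predecessor. The same holds with $\mathsf H$ and $\mathsf V$ exchanged.
3. If $\mathsf H(x,y)$ and $\mathsf V(x,y')$, then $\mathsf V(y,t)$ and $\mathsf H(y',t)$ for some $t$.
4. Neighbouring tiles match, and every side without a neighbour is white.

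These conditions are first-order in two-sided formulas, so $\Phi$ can be written as a positive sentence. If a rectangle can be tiled, then a finite tree satisfies $\Phi$.

Conversely, suppose that some tree satisfies $\Phi$. The set $D$ is finite. Let $o$ have no predecessors. By injectivity, the $\mathsf H$-path and the $\mathsf V$-path from $o$ end, say after $m$ and $n$ elements. By (2), (3) and induction, the elements $\mathsf H^i\mathsf V^jo$ form $n$ rows of length exactly $m$, and $\mathsf V$ maps each row but the last pointwise to the next. By (2), the elements on each border have no neighbour beyond that border. Their tiles therefore form a rectangle with white outer edges. Now apply Lemma 10. ∎

## 5 The structure of parse tables

### 5.1 Width and counting

The *positions* of a word $w$ are $0,\dots,|w|$, and we identify them with its prefixes. Position $x\ge1$ carries the $x$-th letter. We write $w(x,y]$ for the factor carried by positions $x+1,\dots,y$. An *enriched word* is this labelled linear order with further unary relations and irreflexive binary relations, from a fixed finite signature.

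**Definition 13.** The *parse table* of $w$ enriches it with the relations

$$E^+_L=\{(x,y)\mid x<y,\ w(x,y]\in L\}\qquad(L\in\mathcal F).$$

The family $\mathcal F$ is *self-checking* if some MSO sentence has exactly the parse tables as its finite models, up to isomorphism.

The next lemma is the only property of grammars that we use.

**Lemma 14.** *The family $\mathcal F_G$ is self-checking for every context-free grammar $G$.*

*Proof.* Eliminate empty rules and unit rules in the usual way. This adds no nonterminal and changes the language of each nonterminal only by removing $\varepsilon$. Every right-hand side is now a letter or has length at least two. For a letter $a$, let $E^+_a(x,y)$ say that $y=x+1$ and $y$ carries $a$. A parse table satisfies, for every nonterminal $A$,

$$E^+_A(x,y)\ \leftrightarrow\bigvee_{A\to X_1\cdots X_l}\exists z_0\cdots z_l\Big(x=z_0<\dots<z_l=y\ \wedge\ \bigwedge_{j=1}^{l}E^+_{X_j}(z_{j-1},z_j)\Big).$$

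By induction on $y-x$, these equivalences have only one solution on each word. Conjoin them with the first-order axioms for words. ∎

Let $X$ be a set of positions of an enriched word. For $x,x'\in X$, write $x\equiv_Xx'$ if $x$ and $x'$ stand in the same binary relations, in both directions, to every position outside $X$. Let $\iota(X)$ be the number of classes of $\equiv_X$.

**Definition 15.** An enriched word has *width at most $k$* if its positions are the leaves of a rooted binary tree in which the leaf set $X$ of every subtree has $\iota(X)\le k$. A language $L$ *counts* if there is a word $r$ such that the residuals $L\backslash r^j$, $j\ge0$, are pairwise distinct.

This width is a variant of clique-width. The language of Example 1 counts, with $r=a$.

**Theorem 16.** *Suppose that $\mathcal F$ is self-checking and has a non-regular member. Then some member of $\mathcal F$ counts, or the parse tables have unbounded width.*

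### 5.2 Terms

We represent structures of bounded width by terms, in the style of Wanke [26]. A *$k$-term* is a finite binary tree whose leaves are the elements of the structure, labelled by their unary relations.

Each inner node carries two maps on $\{1,\dots,k\}$, one for each child. A leaf has *colour* $1$ at itself, and its colour at an ancestor is obtained by applying the maps along the way. Each inner node also carries a table indexed by pairs of colours. The binary relations between two leaves are read from the table at their lowest common ancestor, using their colours at its two children.

An enriched word has width at most $k$ iff some $k$-term denotes it. From left to right, use the classes of $\equiv_X$ as the colours at the subtree with leaf set $X$. The maps are well defined because $x\equiv_Xx'$ implies $x\equiv_{X'}x'$ for $X\subseteq X'$. The tables are well defined by the definition of $\equiv_X$. From right to left, leaves with the same colour at a node are equivalent there.

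The denoted relations are MSO-definable in the term. MSO-definable sets of finite terms are effectively recognized by finite tree automata [25]. Hence such an automaton recognizes the $k$-terms that denote models of a given MSO sentence.

**Lemma 17.** *If $\mathcal F$ is self-checking and $\iota(\{0,\dots,z\})$ is bounded over all parse tables and all positions $z$, then every member of $\mathcal F$ is regular.*

*Proof.* Let $k$ be the bound. Every parse table is denoted by a comb-shaped $k$-term that adds the positions in increasing order. Such a term is a word over a finite alphabet, with one symbol for each leaf. Fix $L\in\mathcal F$, and consider the combs of this kind that denote a parse table in which $E^+_L$ relates the first position to the last. They form an MSO-definable, hence regular, word language. Keeping only the letters of $\Sigma$ maps this language homomorphically onto $L\setminus\{\varepsilon\}$. ∎

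### 5.3 Pumping

Write $\mathcal F\backslash u$ for the tuple $(L\backslash u)_{L\in\mathcal F}$. A nonempty set $Z$ of positions of $w$ is *separated* if, for some $z\ge\max Z$, the tuples $\mathcal F\backslash w(x,z]$ with $x\in Z$ are pairwise distinct. Equal residuals stay equal when the same word is appended. So two positions that are distinguished at $z$ are also distinguished at every position from the later of the two up to $z$.

**Lemma 18.** *Let $\mathcal C$ be an MSO-definable class of enriched words in which the unary relation $Z$ is always separated, and let $k\ge1$. If $|Z|$ is unbounded on the members of width at most $k$, then some member of $\mathcal F$ counts. Whether $|Z|$ is unbounded on these members is decidable from $k$ and the sentence defining $\mathcal C$.*

*Proof.* Take a deterministic bottom-up automaton with $N$ states for the $k$-terms that denote members of $\mathcal C$. Call the leaves in $Z$ *marked*, and suppose that an accepted term has more than $2^N$ marked leaves.

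Walk down from the root, always choosing a child with at least half of the current marked leaves. The number of marked leaves takes more than $N$ values along this path. So two nodes with different numbers have the same automaton state. The term thus has the form $C[D[t]]$, where the context $D$ contains a marked leaf and all terms $C[D^n[t]]$ are accepted. In particular, $|Z|$ is unbounded iff it exceeds $2^N$ in some accepted term, which is decidable.

The context $D$ induces a map $g$ from colours at its hole to colours at its root. Replacing $D$ by a power, we may assume $g\circ g=g$. In $C[D^n[t]]$, number the copies of $D$ from the inside as $1,\dots,n$. For a leaf $b$ of $D$, let $b_i$ be its $i$-th copy, and let $c_b$ be its colour at the root of $D$. Three facts follow from the definition of terms.

- For $i<j$, the order between $b_i$ and $b'_j$ is determined by $b'$ and $g^{j-i-1}(c_b)$. So it depends only on $b$, $b'$ and $\min(j-i,2)$. For $i=j$, it depends only on $b$ and $b'$.
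- A leaf of $t$ compares in the same way with all $b_i$ for $i\ge2$, since it has the same colour at the holes of all these copies.
- A leaf of $C$ compares in the same way with all $b_i$ for $i\le n-1$, since they all have colour $g(c_b)$ at the hole of $C$.

Fix a marked leaf $b$ of $D$. By the first fact, $b_1,\dots,b_n$ is increasing or decreasing. Let $2\le i\le n-2$. A position strictly between $b_i$ and $b_{i+1}$ compares differently with the two. By the three facts, it lies in one of the copies $i-1,\dots,i+2$. The labelled order on four consecutive copies depends neither on $i$ nor on $n$. Hence the factor between $b_i$ and $b_{i+1}$ is a fixed word $r$.

The marked positions $b_2,\dots,b_{n-1}$ therefore cut a factor $r^{n-3}$ into its copies of $r$. Since $Z$ is separated, the tuples $\mathcal F\backslash r^j$ for $0\le j\le n-3$ are pairwise distinct. This holds for all large $n$, and $\mathcal F$ is finite. So some $L\in\mathcal F$ has infinitely many residuals $L\backslash r^j$. A repetition would make this sequence eventually periodic, so $L$ counts. ∎

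*Proof of Theorem 16.* Suppose that all parse tables have width at most $k$. Let $\mathcal C$ consist of the parse tables with a nonempty set $Z$ whose elements are pairwise inequivalent under $\equiv_{\{0,\dots,z\}}$, for some $z\ge\max Z$. This class is MSO-definable. By Lemma 17, $|Z|$ is unbounded on it.

If $x,x'\le z$ are inequivalent, then there are $y>z$ and $L\in\mathcal F$ such that exactly one of $w(x,y]$ and $w(x',y]$ lies in $L$. Hence $L\backslash w(x,z]\ne L\backslash w(x',z]$. So $Z$ is separated, and Lemma 18 applies. ∎

## 6 Undecidability

Both alternatives of Theorem 16 lead to undecidability. No grammar is needed for this step.

**Theorem 19.** *Let $\mathcal F$ be any finite family of languages. If some member counts, or the parse tables have unbounded width, then $\mathcal F$ encodes halting.*

By Proposition 12, it suffices to give a grid scheme in each case.

### 6.1 Grids from counting

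Let the residuals $L\backslash r^j$ be pairwise distinct. We use a pair of words far down the tree as a pointer to a prefix $r^N$.

**Pointers.** The *first difference* of two words $y,y'$ is the least $i$, if there is one, such that exactly one of $E_L(r^i,y)$ and $E_L(r^i,y')$ holds. Call $N$ a *target* if, for every $M$, it is the first difference of two words that extend $r^M$.

There are infinitely many targets. Suppose that there are only $t$, and take $N>2^{2^t}$. Choose $M\ge N$ so large that no non-target below $N$ is the first difference of two extensions of $r^M$. To each extension $y$ of $r^M$, assign the bit vector $(E_L(r^i,y))_{i<N}$. Two distinct such vectors differ at a target, so there are at most $2^t$ of them. On the other hand, for $i<i'<N$ we have $L\backslash r^{M-i}\ne L\backslash r^{M-i'}$, so one of these vectors has different entries at $i$ and $i'$. This gives $N\le2^{2^t}$, a contradiction.

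**The scheme.** We use a single copy of $P_z$ and set parameters $C,Y,Y',Z$. Say that $x$ *owns* $y$ if $x$ is the longest prefix of $y$ in $C$. Say that $x$ *points to* $d$ if $x$ owns some $y\in Y$ and some $y'\in Y'$ such that $d$ is the $\preceq$-least element of $Z$ at which $E_L(d,y)$ and $E_L(d,y')$ disagree. Define:

- $\mathsf H(x,x')$ iff $x\prec x'$, no element of $C$ lies strictly between them, and they point to some $d$ and $d'$, respectively, with $d\prec d'$;
- $\mathsf V(x,x')$ iff $x\prec x'$, both point to some $d$, and nothing strictly between them points to $d$.

These formulas are first-order, hence two-sided.

**The parameters.** Given $m$ and $n$, take targets $N_0<\dots<N_{m-1}$, and put $Z=\{r^{N_0},\dots,r^{N_{m-1}}\}$. For $l=0,\dots,mn-1$ in turn, choose a power $x_l$ of $r$ that is longer than all words chosen so far. Then choose extensions $y_l,y'_l$ of $x_l$ with first difference $N_{l\bmod m}$.

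Let $C,Y,Y'$ collect the words $x_l,y_l,y'_l$, respectively, and let $z=x_{mn-1}$. Take the finite tree of prefixes of all chosen words. In $Y$ and $Y'$, the word $x_l$ owns exactly $y_l$ and $y'_l$. So it points exactly to $r^{N_{l\bmod m}}$. Hence $x_{i+mj}\mapsto(i,j)$ is an isomorphism from $(C,\mathsf H,\mathsf V)$ to the $m\times n$ grid.

### 6.2 Grids from unbounded width

Here we follow the route through binary matroids and parity taken by Courcelle and Oum [7]; see also [16]. We must check that it needs no universal set quantifier.

A binary matroid is given by a finite indexed family of vectors over $\mathbb F_2$. A *branch decomposition* is an unrooted tree whose inner nodes have degree three and whose leaves are the indices. Each edge splits the indices into two sets $A,B$, and has *order* $\dim(\operatorname{span}A\cap\operatorname{span}B)$.

We use the grid theorem of Geelen, Gerards and Whittle [11, Theorem 1.1]. For every $\theta$ there is $b$ such that every binary matroid has a branch decomposition with all orders at most $b$, or has the cycle matroid of the $\theta\times\theta$ grid graph as a minor. The second case means that there are disjoint index sets $C,F$ and an identification of $F$ with the edges of that graph, such that a subset of $F$ is linearly dependent modulo $\operatorname{span}C$ iff it contains a cycle.

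**The matroid of a parse table.** Let $B_1,\dots,B_\ell$ be the binary relations of the parse table of $z$, including the order, together with their converses. In $\mathbb F_2^{P_z}$, let $e_x$ be the unit vector of $x$, and let $n_{j,x}$ be the characteristic vector of $\{y\mid B_j(x,y)\}$. Index a family of vectors by $P_z\times\{0,\dots,2\ell\}$ as follows:

$$(x,0)\mapsto e_x,\qquad(x,j)\mapsto n_{j,x},\qquad(x,\ell+j)\mapsto e_x+n_{j,x}\qquad(1\le j\le\ell).$$

**A branch decomposition bounds the width.** Let $(A,B)$ be a split of order at most $b$. Put $U=\operatorname{span}A\cap\operatorname{span}B$ and $X=\{x\mid(x,0)\in A\}$. At most $b$ positions $x\in X$ have $e_x\in U$. Consider any other $x\in X$ and any $j$.

The indices $(x,j)$ and $(x,\ell+j)$ are not both in $B$, since their vectors sum to $e_x$. Hence $n_{j,x}\in\operatorname{span}A$. Now set to zero the coordinates of $n_{j,x}$ that lie in $X$. The result is still in $\operatorname{span}A$. It is also a sum of vectors $e_y$ with $y\notin X$, so it lies in $U$. It therefore takes at most $2^b$ values, and we obtain

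$$\iota(X)\le b+2^{b\ell}.$$

Given a branch decomposition with all orders at most $b$, root it on an edge, prune it to the leaves $(x,0)$, and suppress the nodes with one child. The resulting tree shows that the parse table has width at most $b+2^{b\ell}$. Since the widths are unbounded, every grid graph occurs as a minor for some $z$.

**Recognizing squares.** Let $\mathrm{Sq}(f_1,f_2,f_3,f_4)$ say that the sum $\sigma$ of the vectors with these four indices lies in $\operatorname{span}C$, where $C$ is a set parameter. Over $\mathbb F_2$, a minimal dependent set sums to zero. The cycles of a grid graph have length at least four, and those of length four are the unit squares. So, for $C$ and $F$ given by the grid theorem, four distinct elements of $F$ satisfy $\mathrm{Sq}$ iff they form a unit square.

The relation $\mathrm{Sq}$ is two-sided. Each coordinate of each vector is given by a quantifier-free formula. In every tree and for all parameter values, linear algebra gives two equivalences.

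- $\mathrm{Sq}$ holds iff there is $C'\subseteq C$ such that, for each $y\in P_z$, the number of vectors in $C'$ with a $1$ at $y$ has parity $\sigma_y$.
- $\mathrm{Sq}$ fails iff there is $Y\subseteq P_z$ such that every vector in $C$ has an even number of $1$s in $Y$, while $\sigma$ has an odd number.

The sets being counted are first-order definable subsets of a finite linear order, with indices ordered lexicographically. Both evenness and oddness of such a set have positive definitions: guess its first, third, fifth, … elements, and check the guess in first-order logic. So both conditions are positive.

**The scheme.** In the grid graph, let $h_{i,j}$ join $(i,j)$ to $(i+1,j)$, and let $v_{i,j}$ join $(i,j)$ to $(i,j+1)$. Use eighteen further set parameters to colour each element of $F$ by its direction and by $(i\bmod3,\ j\bmod3)$. Let $\mathrm{Face}(f_1,f_2,f_3,f_4)$ say that $\mathrm{Sq}$ holds and that the four colours are those of

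$$(h_{i,j},\ h_{i,j+1},\ v_{i,j},\ v_{i+1,j})$$

for some $i,j$. With the intended parameters, this says that the arguments are the bottom, top, left and right sides of one unit square. Define

$$\mathsf V(f,f'):=\exists l,r\ \mathrm{Face}(f,f',l,r),$$

$$\mathsf H(f,f'):=\exists t,t',l,r,r'\,\big(\mathrm{Face}(f,t,l,r)\wedge\mathrm{Face}(f',t',r,r')\big).$$

Both formulas are two-sided. For $\theta>\max(m,n)$, they define the $m\times n$ grid on $\{h_{i,j}\mid0\le i<m,\ 0\le j<n\}$, in the finite tree $P_z$. This completes the proof of Theorem 19. ∎

### 6.3 Proof of Theorem 2

Corollary 8 gives (1)⇒(2), and (2)⇒(3) is immediate. Suppose that (1) fails. By Lemma 14 and Theorems 16 and 19, the family $\mathcal F_G$ encodes halting. So halting reduces to satisfiability over every class of models that contains the finite models with finite expectations. Non-halting then reduces to validity, so (3) fails. The same reduction proves the last sentence of the theorem. ∎

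The proof works for every self-checking family. This includes the nonterminals of a conjunctive or Boolean grammar in binary normal form [23]: add conjunctions and negations to the equivalences of Lemma 14. Together with Theorem 7, it also determines which grammars can be added to Rabin's theorem.

**Corollary 20.** *For a context-free grammar $G$, the MSO theory of $\mathfrak T_{\mathcal F_G}$ is decidable iff every nonterminal of $G$ generates a regular language.*

## 7 Languages without their grammars

Theorem 19 also applies when only selected languages are available as modalities.

**Corollary 21.** *With at least two agents:*

1. *POL($\{L\}$) is undecidable for every non-regular $L\subseteq a^*$.*
2. *Every non-regular deterministic context-free language $L$ has a residual $L\backslash v$ such that POL($\{L\backslash v\}$) is undecidable.*

*Proof.* In (1), $L$ counts with $r=a$, by the Myhill–Nerode theorem. For (2), Jančar and Šíma [18, Theorem 1] provide nonempty words $v,x,w,y,z$ and a language $L'$, equal to $L$ or to its complement, such that for all $m\ge0$ and $n>0$,

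$$\big(vx^mwy^{n-1}z\notin L'\ \text{ and }\ vx^mwy^nz\in L'\big)\iff m=n.$$

So the residuals $L\backslash vx^m$ are pairwise distinct, and $L\backslash v$ counts. ∎

For visibly pushdown languages [2], counting is the only obstacle.

**Theorem 22.** *Let $\mathcal F$ be a finite family of visibly pushdown languages over one partition of $\Sigma$ into calls, returns and internal letters. With at least two agents and unrestricted expectations, satisfiability in POL($\mathcal F$) is decidable iff no member of $\mathcal F$ counts. This condition is decidable from automata for $\mathcal F$.*

The proof is in Appendix A.

**Example 23.** The language $\{a^nb^n\mid n\ge0\}$ counts, so it makes POL undecidable. The language $L=\{ca^nb^n\mid n\ge0\}$ does not count, since $L\backslash r^2=\emptyset$ for every nonempty $r$. So POL($\{L\}$) is decidable. It is therefore essential in Theorem 2 that formulas may use all nonterminals, and not only the start symbol.

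## 8 Related work

**Non-regular dynamic logics.** Harel, Pnueli and Stavi [15] began the search for the languages that can be added to PDL. The decidable cases of [19] were extended to all visibly pushdown languages by Löding, Lutz and Serre [20]. The negative results concern particular languages, such as $\{a^{2^n}\}$ [14], or whole classes. Closest to our setting is the result of Bednarczyk [3] that PDL with nominals and $a^nb^n$ is undecidable. We know of no earlier classification of all individual context-free grammars for a dynamic logic.

**Maximality of the regular languages.** Zetzsche, Kuske and Lohrey [27] show that one non-regular language generates the whole arithmetical hierarchy under Boolean operations and rational transductions. Bojańczyk, Kelmendi, Stefański and Zetzsche [4] prove that MSO on $\omega$-words becomes undecidable when any non-regular $\omega$-language with a neutral letter is added as a second-order predicate. We share with them the idea of exploiting infinitely many congruence classes. Their proofs apply the language to transformed or quantified words, whereas a modality applies it only to a factor of the actual observations. Example 23 shows that non-regularity alone is then insufficient.

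**Grids and width.** The links between large width, grids and undecidable monadic theories come from [7, 11, 16]. They do not suffice for Theorem 2, since a grammar for $a^nb^n$ can have parse tables of bounded width. Theorem 16 shows that in all such cases some nonterminal counts, and Section 6.1 then builds grids from the branching of observations.

## 9 Perspectives

With two or more agents, a context-free grammar can be added to POL without losing decidability exactly when all its nonterminals generate regular languages. Our translation nests the knowledge of two agents, and we leave the classification for one agent open. We also leave open which deterministic context-free languages can be added without their grammars or residuals. Finally, Theorem 22 gives decidable non-regular extensions, whose complexity remains to be determined.

## A Proofs from Section 7

*Proof of Theorem 22.* A *nested word* is a word enriched with the relation that matches calls with returns. Unmatched calls and returns are allowed, and we treat position $0$ as carrying a dummy internal letter. Nested words form a first-order definable class of enriched words.

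We use the following effective results of [2]. The visibly pushdown languages are exactly those definable in MSO over nested words. They are accepted by deterministic visibly pushdown automata, and they are closed under taking prefixes.

**Nested words have width at most two.** Consider an interval that is closed under matching and has at least two positions. If its two ends are matched with each other, split off the last position and then the first. Otherwise, split it into two intervals that are closed under matching. Repeat this, starting from the whole word. Every set obtained is an interval in which at most one position has its partner outside. Hence $\iota\le2$ for each of them.

**Equality of residuals is definable.** For positions of $w$, put

$$x\sim_wx'\iff\mathcal F\backslash w(x,|w|]=\mathcal F\backslash w(x',|w|].$$

The matching relation of a factor is the restriction of that of the whole word. So $w(x,y]\in L$ is an MSO property of $x$ and $y$.

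Consider the words $w$ with marked positions $x,x'\le z$ such that, for some $L\in\mathcal F$, exactly one of $w(x,|w|]$ and $w(x',|w|]$ lies in $L$. They form a visibly pushdown language over a marked alphabet. Its prefixes that end at the mark $z$ are exactly the marked words $u$ with $x\not\sim_ux'$ and $z=|u|$. So $\sim_w$ is MSO-definable, uniformly in $w$.

**The criterion.** If some member counts with the word $r$, then $\sim_{r^n}$ has more than $n$ classes. Conversely, suppose that the number of classes of $\sim_w$ is unbounded. Apply Lemma 18 with $k=2$ to the nested words with a nonempty set $Z$ of pairwise $\sim_w$-inequivalent positions. It shows that some member counts. The same lemma makes the criterion decidable. If some member counts, satisfiability is undecidable by Theorem 19.

**The decidable case.** Suppose that the number of classes is bounded. Number the classes of each $\sim_w$ in the order of their least elements. Since $x\sim_wx'$ implies $x\sim_{wa}x'$, appending a letter induces a map on class numbers. Label each word $w$ with:

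- the map induced by its last letter, if $w\ne\varepsilon$;
- the number of the class of its last position;
- for each $L\in\mathcal F$, the numbers of the classes whose positions $x$ satisfy $w(x,|w|]\in L$.

There are finitely many labels, and having a given label is an MSO property of nested words. So one deterministic visibly pushdown automaton computes the label in its control state. The labelled tree $\Sigma^*$ is the unfolding of the configuration graph of this automaton. Pushdown graphs have decidable MSO theories [22], and unfolding from a definable vertex preserves decidability [8]. Hence the labelled tree has a decidable MSO theory.

Each $E_L(u,u')$ is MSO-definable in this tree. Require $u\preceq u'$, take the number of the class of the last position of $u$, and follow it through the maps on the path to $u'$. Then check that the result is listed for $L$ in the label of $u'$. Thus $\mathfrak T_{\mathcal F}$ has a decidable MSO theory, and Theorem 7 applies. ∎
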